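\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Global linear control of an anti-stable wave]{Global stabilization of an anti-stable wave equation by linear feedback below a critical friction slope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a drill string, modeled by a damped wave equation with an inertia $\alpha>0$ and time-invariant, possibly discontinuous friction at the bit. The string and the sensor location determine a critical slope $q^*\in[-\infty,\infty)$. We prove that a time-invariant linear controller can stabilize the anti-damping $q$, and also exclude self-excited oscillations for every friction law, if and only if $q<q^*$. The controller may then be taken finite-dimensional. With a fixed integral gain added, it stabilizes the set-point globally exponentially for all viscous-plus-bounded laws which are differentiable at the set-point and have weakening slope at most $q$ above it. No sector or slope bound is prescribed at lower speeds. For the undamped string $q^*=1+2\alpha/h$, where $h$ is the loop delay, and no time-invariant linear controller gives the same global result with $2.1$ in place of $2$. With the bit speed measured, all five drilling scenarios of Apkarian and Noll are covered.

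\medskip\noindent
{\bf Key words:} Wave equation $\cdot$ boundary anti-damping $\cdot$ slip-stick $\cdot$ global stabilization $\cdot$ integral control $\cdot$ limits of feedback
\end{abstract}
\maketitle

\section{Introduction}
We ask when linear feedback can globally stabilize the drilling model of Apkarian and Noll \cite{AN}, which we write as
\begin{align}\label{system}
\begin{split}
x_{tt}(\xi,t)&=x_{\xi\xi}(\xi,t)-2\lambda x_t(\xi,t),\qquad 0<\xi<1,\\
x_\xi(1,t)&=-x_t(1,t)+u(t),\\
\alpha\dot v(t)&=x_\xi(0,t)+w(t),\qquad v(t)=x_t(0,t),\qquad w(t)\in F(v(t)).
\end{split}
\end{align}
Throughout, $\alpha>0$ and $\lambda\geq0$. The variable $v$ is the deviation of the bit speed from its set-point. The friction law $F$ typically has a positive slope $q$ at $0$, and a jump at the negative value of $v$ at which the bit stands still. The outputs are $y_1=v$ and $y_2=x_t(1,\cdot)$. We put $h=1$ if the controller may use both, and $h=2$ if it may use only $y_2$.

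Sector conditions are the approach of \cite{AN}, where low-order linear controllers are tuned to meet the circle criterion. This gives global stability in a scenario with $q=0.0019$. In the harder `blue' scenario the sector is too large, and only local stability and bounded trajectories are obtained.

Lyapunov functionals give exponential decay for small anti-damping \cite{VFP}, PI regulation of the linearized model \cite{TJ}, and ultimate bounds for PI control with dry friction \cite{BGS}. Predictor methods \cite{BLK,SAC} allow large non-linearities, but the controllers are non-linear, infinite-dimensional, and contain a model of the non-linearity. Funnel control \cite{BGMR} is non-linear and time-varying.

We keep to finite-dimensional time-invariant linear controllers and dispense with the sector. Its place is taken by one number $q^*$, defined by a quadratic form on $[0,h]$.
\begin{itemize}
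\item[(a)] A linear controller which stabilizes the slope $q$ and excludes self-excited oscillations for every friction law exists if and only if $q<q^*$ (Theorem \ref{iff}). If $\lambda>0$ and the string is long, there may be none for any $q$.
\item[(b)] For $q<q^*$ one controller stabilizes globally exponentially all viscous-plus-bounded laws which are differentiable at $0$ and have slope at most $q$ on $v\geq0$ (Theorem \ref{main}). It does not depend on the law for $v<0$, where the bit sticks and breaks loose.
\item[(c)] For $\lambda=0$ we have $q^*=1+2\alpha/h$, and no linear controller achieves (b) for $q\geq1+2.1\alpha/h$ (Theorem \ref{limit}).
\item[(d)] For $h=1$ all five scenarios of \cite{AN} satisfy $q<q^*$. In the blue one no linear controller meets the circle criterion.
\end{itemize}

Several ingredients are classical. That a Nyquist curve confined to the lower half plane excludes oscillations is the limit case of Popov's criterion \cite{YLG}, and underlies the theory of counterclockwise and negative imaginary systems \cite{Angeli,LP}. The bound in (c) uses the conformal mapping approach to gain margins of \cite{KT}.

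The main new step is Lemma \ref{L1}, a stability criterion which constrains the non-linearity on a half line only. Results on low-gain integral control such as \cite{DL,LRT} start from a plant with one stable steady state for each constant input. Here there may be many, and the integral gain has to be independent of the law. The planar prototype is the excitable regime of FitzHugh's model \cite{FH}.

Sections \ref{model} and \ref{slope} define and estimate $q^*$. Results (a)--(d) are proved in sections \ref{quiet}--\ref{scenarios}, in that order.

\section{Model and critical slope}\label{model}
A \emph{friction law} is a set-valued map $F$ on $\mathbb R$ with closed graph, whose values are non-empty compact intervals, which is single-valued outside a null set, and for which $F(v)-kv$ is bounded for some $k\in\mathbb R$. We write $F\in\mathscr F(q)$ if in addition $F$ is single-valued and differentiable at $0$, and
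\begin{equation}\label{onesided}
w_2-w_1\leq q\,(v_2-v_1)\qquad\text{for } 0\leq v_1<v_2,\ w_i\in F(v_i).
\end{equation}
The law $qv+\psi(v)$ of \cite{AN}, with its jump filled in, consists of viscous, Coulomb and Stribeck friction. It is concave on $v\geq 0$ with slope $q$ at $0$, so it belongs to $\mathscr F(q)$.

The plant state is $(x_\xi,x_t,v)\in L_2(0,1)^2\times\mathbb R$. Together with the controller state it forms $X$. \emph{Linear controller} always means a time-invariant one, possibly infinite-dimensional, which forms a well-posed loop with the plant. For every $k$ the loop reads
\begin{equation}\label{loop}
\dot X=\mathscr A_kX+\mathscr B(w-kv),\qquad v=\mathscr CX,\qquad
T_k(s):=\mathscr C(s-\mathscr A_k)^{-1}\mathscr B.
\end{equation}
Here $\mathscr A_k$ generates a $C_0$-semi-group, and $\mathscr B,\mathscr C$ are bounded with $\mathscr{CB}=1/\alpha$. The controller \emph{stabilizes the slope} $k$ if this semi-group is exponentially stable. Solutions are mild solutions on $[0,\infty)$. They exist by the usual fixed point argument for the scalar Volterra inclusion satisfied by $v$, and our statements apply to all of them. Integration along characteristics gives the standard trace estimate
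\begin{equation}\label{trace}
\|\dot v\|_{L_2(t,t+1)}\leq C\big(\|X(t)\|+\|w\|_{L_2(t,t+1)}\big).
\end{equation}

The string alone, with inputs $v,u$ and outputs $x_\xi(0,\cdot),y_2$, is well-posed. It is exponentially stable, since for $u=v=0$ its energy plus a small multiple of $\int\xi x_tx_\xi\,d\xi$ is a strict Lyapunov function. For small $\gamma\in(0,1)$ let $\approx$ denote equality up to the Laplace transform of a signal $g$ with $\|e^{\gamma t}g\|_2\leq C\|X(0)\|$. Put
\[
\zeta=\sqrt{1+2\lambda/s},\quad \sigma=s\zeta,\quad
b=\cosh\sigma+\zeta^{-1}\sinh\sigma,\quad d=\cosh\sigma+\zeta\sinh\sigma .
\]
Solving the transformed wave equation gives
\begin{equation}\label{string}
\hat x_\xi(0,s)\approx\frac{\hat u-d\hat v}{b},\qquad
\hat y_2\approx\frac{\hat v}{b}+s\,\frac{\sinh\sigma}{\sigma b}\,\hat u .
\end{equation}
The functions $b,d$ are entire, with $b(0)=1$ and $d(0)=1+2\lambda$. Moreover
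\begin{equation}\label{bd}
2\zeta b=(\zeta+1)e^\sigma+(\zeta-1)e^{-\sigma},\qquad
d/b=\zeta+(1-\zeta)e^{-\sigma}/b .
\end{equation}
On $\overline{\mathbb C}_+\setminus\{0\}$ we have $\re\zeta>0$ and $\re\sigma\geq0$, so $b\neq0$ there. Also $e^{-s}b(s)\to e^\lambda$ as $|s|\to\infty$ in any right half plane. Hence, for small $\gamma$, the functions $e^{-s}b$, $e^s/b$ and $d/b$ are bounded and holomorphic on $\re s\geq-\gamma$.

The impedance $\zeta$ of a semi-infinite string equals $1+\hat m$, where
\begin{equation}\label{m}
m(t)=\frac1\pi\int_0^{2\lambda}e^{-rt}\sqrt{\frac{2\lambda-r}{r}}\,dr,\qquad m(0)=\lambda,\quad m'(0)=-\frac{\lambda^2}2 .
\end{equation}
Let $\mathcal V=\{v\in H^1(0,h):v(0)=0\}$ and $\mathcal Zv=\alpha\dot v+v+m*v$. For each $k$ the Volterra operator $\mathcal Z-k$ maps $\mathcal V$ bijectively onto $L_2(0,h)$.

\begin{lemma}\label{delay}
For every linear controller, the response of the loop at rest to a force $w\in L_2(0,h)$ satisfies $w=\mathcal Zv$ on $[0,h]$.
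\end{lemma}
\begin{proof}
By (\ref{string}), $\hat w=(\alpha s+d/b)\hat v-\hat u/b$. The factor $1/b$ contains the delay $e^{-s}$, and by (\ref{bd}) the difference $d/b-\zeta$ contains $e^{-2s}$. If $h=2$, then in addition $y_2$ and $u$ vanish on $[0,1]$.
\end{proof}

We define the \emph{critical slope}, with the convention $\sup\emptyset=-\infty$, by
\begin{equation}\label{qstar}
\mathcal Q_z(v)=\int_0^h(\mathcal Zv-zv)\,\dot v\,dt,\qquad
q^*=\sup\{z:\mathcal Q_z>0\text{ on }\mathcal V\setminus\{0\}\}.
\end{equation}
We have $\mathcal Q_z(v)=\mathcal Q_0(v)-zv(h)^2/2$, and $\mathcal Q_z$ is $\alpha\|\dot v\|_2^2$ plus a compact form. If it is positive, it is therefore coercive. It follows that $\mathcal Q_z$ is positive exactly when $z<q^*$.

\section{Analysis of the critical slope}\label{slope}

\begin{proposition}\label{formula}
For $\lambda=0$ we have $q^*=1+2\alpha/h$. For $0<\lambda h^2<\pi^2\alpha$,
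\begin{equation}\label{cot}
q^*=1+\frac{\lambda h}2+\sqrt{\alpha\lambda}\,\cot\Big(\frac h2\sqrt{\lambda/\alpha}\Big)-\theta\,\frac{\lambda^2h^2}8
\qquad\text{with some }\theta\in[0,1].
\end{equation}
If $\pi^2\alpha\leq\lambda h^2(1-2\lambda h/\pi^2)$, then $q^*=-\infty$.
\end{proposition}
\begin{proof}
1) Integration by parts gives
\[
2\mathcal Q_z(v)=2\int_0^h(\alpha\dot v^2-\lambda v^2)+\mathcal K(v)+2v(h)\int_0^h m(h-t)v(t)\,dt+(1-z)v(h)^2,
\]
where $\mathcal K(v)=-\iint m'(|t-\tau|)v(t)v(\tau)\,dt\,d\tau$. By (\ref{m}), $0\leq\mathcal K(v)\leq\frac12\lambda^2\|v\|_1^2$. The first claim follows from the sharp inequality $v(h)^2\leq h\|\dot v\|_2^2$, and the last from the choice $v=\sin(\pi t/h)$.

2) Let $\omega=\sqrt{\lambda/\alpha}\in(0,\pi/h)$. By Wirtinger's inequality the form is positive on $v(h)=0$, so $q^*=\inf\{2\mathcal Q_0(v):v(h)=1\}$. Write $v=\frac12+\eta$ and $\ell(t)=m(h-t)-m(t)$. Then
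\[
2\mathcal Q_0(v)=1+\tfrac12\int_0^hm+2\int_0^h(\alpha\dot\eta^2-\lambda\eta^2)+\mathcal K(\eta)+\int_0^h\ell\eta .
\]
The third term is minimized by $\eta_0=\sin(\omega(t-h/2))/(2\sin(\omega h/2))$, with value $\alpha\omega\cot(\omega h/2)$. Let $\chi$ be the part of $\eta-\eta_0$ which is odd about $h/2$. Again by Wirtinger's inequality, the third term exceeds its minimum by at least $6\lambda\|\chi\|_2^2$. As $\ell$ is odd about $h/2$,
\[
6\lambda\|\chi\|_2^2+\int\ell\eta\ \geq\ \int\ell\eta_0-\frac{\|\ell\|_2^2}{24\lambda}.
\]
On $[h/2,h]$ the function $\ell$ is convex by (\ref{m}) and increases from $0$ to at most $\lambda$, while $\eta_0$ is concave and increases from $0$ to $\frac12$. So $0\leq\ell\leq2\lambda\eta_0$ there, and the right side is non-negative. With $m(t)\geq\lambda-\lambda^2t/2$ we get the lower bound in (\ref{cot}).

3) The function $v=\frac12+\eta_0$ is increasing and $m\leq\lambda$. Hence $\int\dot v\,(m*v)\leq\lambda\int v(1-v)=\lambda h/4-\lambda\|\eta_0\|_2^2$. This gives the upper bound.
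\end{proof}

\begin{remark}\label{depth}
For a string of length $L$ one has $\alpha=\alpha_0/L$ and $\lambda=\lambda_0L$ \cite{AN}. Rescaling time turns (\ref{qstar}) into the form with parameters $\alpha_0,\lambda_0$ on $[0,hL]$. Test functions may be extended by zero to the left, so $q^*$ is a non-increasing function of $hL$. Losing the sensor at the bit has the same effect on $q^*$ as doubling the depth.
\end{remark}

\section{Excluding self-excited oscillations}\label{quiet}
A \emph{self-excited oscillation} is a solution for which $v$ is periodic and not constant.

\begin{theorem}\label{iff}
For $q\in\mathbb R$ the following are equivalent.
\begin{itemize}
\item[(i)] $q<q^*$.
\item[(ii)] Some strictly proper finite-dimensional linear controller stabilizes all slopes $k\leq q$ and has the property that, for every friction law, every solution with bounded $v$ satisfies $\dot v\in L_2(0,\infty)$.
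\item[(iii)] Some linear controller stabilizes the slope $q$ and admits no self-excited oscillation for any smooth bounded friction law.
\end{itemize}
\end{theorem}

We first construct the controller. It has the form
\begin{equation}\label{K}
u=-\Big(K_0(s)+\frac\epsilon s\Big)\tilde y,\qquad
\tilde y=\begin{cases}y_1,&h=1,\\ y_2-sH(s)u,&h=2.\end{cases}
\end{equation}
Here $K_0,H$ are real polynomials in $1/(s+1)$ without constant term. The filters $K_0$ and $sH$ are realized minimally, and the integrator is omitted when $\epsilon=0$.

\begin{lemma}\label{LP}
If $z<q^*$, there is $K_0$ such that $\alpha s+d/b+K_0/b^h=z+sM(s)$, where $M\in H_\infty$ and $\inf_{\mathbb C_+}\re M>0$.
\end{lemma}
\begin{proof}
1) Take $K_0=(z-1-2\lambda)/(s+1)+sR(s)$, with $R$ a real linear combination of the powers $(s+1)^{-i}$, $i\geq2$. Then $M=M_0+R/b^h$, where $M_0$ is holomorphic on $\re s\geq-\gamma$ and tends to $\alpha$ at infinity. By the minimum principle it suffices to make $\re M(j\omega)$ positive on the compact interval $[0,\infty]$. Suppose no $R$ does so. By Hahn--Banach separation there is a positive measure $\nu\neq0$ on $[0,\infty]$ with
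\begin{equation}\label{sep}
\int\re M_0(j\omega)\,d\nu\leq0,\qquad\int\re\,(R/b^h)(j\omega)\,d\nu=0\quad\text{for all }R.
\end{equation}

2) The admissible $R$ are uniformly dense among the real functions which are holomorphic on $\mathbb C_+$, continuous on $\overline{\mathbb C}_+$, and vanish at infinity. Indeed, $r=1/(s+1)$ maps $\mathbb C_+$ onto a disk. Polynomials are dense in the disk algebra, and $r(1-(1-r)^n)\to r$ uniformly on this disk. We may therefore insert $R=b^he^{-ts}/(1+\eta s)$ with $t\geq h$, and let $\eta\downarrow0$. This shows that the continuous positive definite function $\int_{[0,\infty)}\cos\omega t\,d\nu(\omega)$ vanishes for $|t|\geq h$.

3) By the factorization theorem of Krein and Boas--Kac \cite{BK}, such a function is the autocorrelation of a complex $e\in L_2(0,h)$. Put $v(t)=\int_0^te$. As in Lemma \ref{delay}, $M_0e=\mathcal Zv-zv$ on $[0,h]$. Plancherel's theorem now gives
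\[
\int\re M_0(j\omega)\,d\nu=\mathcal Q_z(\re v)+\mathcal Q_z(\im v)+\alpha\,\nu(\{\infty\})>0,
\]
which contradicts (\ref{sep}).
\end{proof}

The condition $\re M(j\omega)>0$ is linear in the coefficients of $R$, so finding $K_0$ is a semi-infinite linear program. We next add the integrator and, for $h=2$, the filter $H$.

\begin{lemma}\label{normal}
Let $q<q^*$. There are $K_0$, $H$ and $\gamma,\mu,\epsilon_1>0$ such that for $0\leq\epsilon\leq\epsilon_1$ the controller (\ref{K}) stabilizes all slopes $k\leq q$, and every solution, for any friction law, satisfies
\begin{equation}\label{nf}
p:=M\dot v+g=w-zv+U,\qquad\dot U=-\varepsilon v .
\end{equation}
Here $\|e^{\gamma t}g\|_2\leq C\|X(0)\|$, and $U=0$ if $\epsilon=0$. The numbers $\varepsilon\in[\epsilon/2,2\epsilon]$ and $z$, and the causal convolution operator $M$, are independent of the law and the solution, with
\begin{equation}\label{mu}
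z\geq q+\mu,\qquad\re M(s)\geq\mu,\quad|M(s)|\leq1/\mu\quad\text{for }\re s\geq-\gamma .
\end{equation}
\end{lemma}
\begin{proof}
1) Apply Lemma \ref{LP} to a number in $(q,q^*)$, and reduce $\gamma$ so that $\inf\re M>0$ on $\re s\geq-\gamma$. Put $P=\epsilon+sK_0$. Put $D=0$ if $h=1$, and $D=\sinh\sigma/(\sigma b)-H$ if $h=2$. By polynomial approximation on a disk we can make $D$ uniformly as small as we like on $\re s\geq-\gamma$.

By (\ref{string}) the transform of $\tilde y$ is $\approx\hat v/b^{h-1}+sD\hat u$. Division by $s$ turns a term $\approx0$ into a term $\approx{\rm const}/s$. So (\ref{K}) and (\ref{system}) yield, with a constant $U_0$ which is $0$ if $\epsilon=0$,
\begin{gather}
\hat u\approx-\frac{P\,\hat v}{s(1+PD)b^{h-1}}+\frac{U_0}s,\qquad
\hat w\approx Z\hat v-\alpha v(0)-\frac{U_0}s,\label{uw}\\
Z=\alpha s+\frac db+\frac\Pi s,\qquad\Pi=\frac P{(1+PD)b^h}.\notag
\end{gather}

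2) Redefine $z$ and $M$ by the expansion $Z=\varepsilon/s+z+sM$, in which $\varepsilon=\epsilon/(1+\epsilon D(0))$. Since $0$ is an interior point of $\re s\geq-\gamma$, both depend continuously on $\Pi$ in the supremum norm over this half plane. For $\epsilon=0$ and $D=0$ they are those of Lemma \ref{LP}. Thus (\ref{mu}) holds once $D$ and $\epsilon_1$ are small. As $M-\alpha=O(1/|s|)$, we have $sM\hat v-\alpha v(0)\approx M(s\hat v-v(0))$. This proves (\ref{nf}) with $U(0)=U_0$.

3) Let $k\leq q$ and $s\in\overline{\mathbb C}_+$, and reduce $\epsilon_1$ so that $\varepsilon<\mu^5$. If $|s|^2>\varepsilon/\mu$, then $\re((Z-k)/s)\geq\mu-\varepsilon/|s|^2>0$. Otherwise $\re(Z-k)\geq\mu-|s|/\mu>0$, apart from the pole at $0$ when $\varepsilon>0$. So $T_k=1/(Z-k)$ is holomorphic and $O(1/(1+|s|))$ on $\overline{\mathbb C}_+$, and $T_k(0)=0$ if $\varepsilon>0$.

For $w=kv$, (\ref{uw}) now shows that $\hat v$ lies in $H_2$ and is holomorphic at $0$. It also shows $\hat u\in H_2$, because the first relation in (\ref{string}) rules out a pole of $\hat u$ at $0$. Hence $\tilde y$ and the states of the string and the filters are square integrable, and so is the integrator output $u+K_0\tilde y$. A semi-group on a Hilbert space whose orbits are all square integrable is exponentially stable \cite{Datko}.
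\end{proof}

Equation (\ref{nf}) has an energy balance. In Lemmas \ref{energy} and \ref{L1} all constants depend only on $\gamma$ and $\mu$. Put
\[
\Psi(v)=\int_0^v\big(zr-F(r)\big)\,dr,\qquad G=\|e^{\gamma t}g\|_2,\qquad
N(t)=e^{-2\gamma t}\Big(G^2+\int_0^te^{2\gamma\tau}\dot v^2\,d\tau\Big).
\]

\begin{lemma}\label{energy}
Assume (\ref{nf}), (\ref{mu}) and $w\in F(v)$. There are $\delta>0$ and a locally absolutely continuous function $S$ with $N/C\leq S\leq CN$, such that almost everywhere
\begin{equation}\label{balance}
\frac d{dt}\big(S+\Psi(v)-Uv\big)=-\mathcal D+\varepsilon v^2,\qquad
\mathcal D:=2\gamma S+\delta(\dot v^2+p^2).
\end{equation}
\end{lemma}
\begin{proof}
Let $n^2=\int_0^te^{2\gamma\tau}\dot v^2$. By (\ref{mu}), causality and Plancherel's theorem,
\begin{equation}\label{planch}
\int_0^te^{2\gamma\tau}p\dot v\geq\mu n^2-Gn,\qquad\int_0^te^{2\gamma\tau}p^2\leq2n^2/\mu^2+2G^2 .
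\end{equation}
With $\delta=\mu/(4+8\mu^{-2})$ and $\Gamma=1+2\delta+1/(2\mu)$, the function
\[
S(t)=e^{-2\gamma t}\Big(\Gamma G^2+\int_0^te^{2\gamma\tau}\big(p\dot v-\delta\dot v^2-\delta p^2\big)\,d\tau\Big)
\]
is therefore comparable to $N$. It satisfies $\dot S=p\dot v-\mathcal D$. Next, $\dot v=0$ almost everywhere on the preimage of the null set where $F$ is multi-valued, so $\frac d{dt}\Psi(v)=(zv-w)\dot v$. By (\ref{nf}), $\frac d{dt}(\Psi(v)-Uv)=-p\dot v+\varepsilon v^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
1) Assume (i), and take (\ref{K}) with $\epsilon=0$. If $v$ is bounded, then $S+\Psi(v)$ is bounded below, and (\ref{balance}) gives $\dot v\in L_2$. This proves (ii). Clearly (ii) implies (iii).

2) Assume (iii) and let $T=T_q$. It is holomorphic near $\overline{\mathbb C}_+$ and tends to $0$ at infinity in $\overline{\mathbb C}_+$. Along the positive axis, $sT(s)\to1/\alpha$.

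Suppose $T(j\omega)$ is real and non-zero for some $\omega>0$. Then $\re\big(e^{j\omega t}(j\omega-\mathscr A_q)^{-1}\mathscr B\big)$ is a self-excited oscillation for the linear law of slope $q+1/T(j\omega)$. It remains one when this law is cut off smoothly outside the range of $v$, contrary to (iii). So the Nyquist curve of $T$ meets the real axis only at $0$ and $T(0)$.

3) By the argument principle, the number of solutions of $T(s)=r$ in $\mathbb C_+$ is constant on each component of $\mathbb R\setminus\{0,T(0)\}$. It is zero on the unbounded components. Since $T(s)>0$ for large real $s$, we get $T(0)>0$. By the open mapping theorem, all real values of $T$ on $\mathbb C_+$ lie in $(0,T(0))$.

Write $T(s)=T(0)+cs^i+O(s^{i+1})$ with $c\neq0$. As $T$ omits $(T(0),\infty)$ on $\mathbb C_+$, we must have $c<0$ and $i\leq2$. When $r\uparrow T(0)$ all solutions in $\mathbb C_+$ tend to $0$, and the expansion shows that there is exactly one. So there is exactly one for each $r\in(0,T(0))$, and by symmetry it is real.

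Thus $\im T$ has no zero in the open first quadrant, and by the expansion it is negative there. With 2) we obtain $\omega\im T(j\omega)<0$ except at isolated $\omega$.

4) Let $0\neq v\in\mathcal V$, and extend $f=\mathcal Zv-qv$ by zero beyond $h$. By Lemma \ref{delay} the output of $T_q$ for the input $f$ equals $v$ on $[0,h]$. By (\ref{trace}) this output has its derivative in $L_2(0,\infty)$. Therefore
\[
\mathcal Q_q(v)=\int_0^hf\dot v\,dt=-\frac1{2\pi}\int_{\mathbb R}\omega\im T(j\omega)\,|\hat f(j\omega)|^2\,d\omega>0,
\]
which is (i).
\end{proof}

\section{Global stabilization}\label{global}
With $\epsilon=0$ the loop may settle at a wrong equilibrium, for instance with the bit stuck. The integrator removes these equilibria. It also supplies the power $\varepsilon v^2$ in (\ref{balance}), which could sustain a slip-stick cycle. We show that under (\ref{onesided}) it cannot. Any persistent oscillation would have a negative mean, and $U$ would then be unbounded.

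\begin{lemma}\label{L1}
There are $\varepsilon_0\in(0,1]$ and $C$, depending only on $\gamma$ and $\mu$, with the following property. Let $F$ be a friction law satisfying (\ref{onesided}), and let (\ref{nf}), (\ref{mu}) and $w\in F(v)$ hold with $0<\varepsilon\leq\varepsilon_0$. Then
\[
\int_0^\infty|v|\,dt\leq\frac{C\,B}\varepsilon,\qquad
B:=\|v\|_\infty+\|w-zv\|_\infty+\sup_{t\geq0}\|\dot v\|_{L_2(t,t+1)}+G .
\]
\end{lemma}
\begin{proof}
1) We may assume $B<\infty$. Then $S\leq CB^2$, and $\|p\|_{L_2(t,t+1)}\leq CB$ by (\ref{planch}). Since $U=p-(w-zv)$ and $|\dot U|\leq B$, we have $|U|\leq CB$. For every bounded interval $I$ this gives
\begin{equation}\label{mean}
\Big|\int_Iv\,dt\Big|\leq CB/\varepsilon .
\end{equation}

2) Consider a bounded interval $(t',t'')$ on which $v>0$, with $v(t')=v(t'')=0$. By (\ref{onesided}) and (\ref{mu}), $\Psi$ is $\mu$-strongly convex on $[0,\infty)$. Let
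\[
\Psi^*(U)=\max_{r\geq0}\,\big(Ur-\Psi(r)\big),
\]
and let $\rho=\rho(U)\geq0$ be the maximizer. It is the derivative of $\Psi^*$, and is Lipschitz in $U$ with constant $1/\mu$. By (\ref{nf}), $-p$ is a subgradient at $v$ of the function $\Psi(r)-Ur$ on $[0,\infty)$. Strong convexity therefore gives
\[
\frac\mu2(v-\rho)^2\leq\Psi(v)-Uv+\Psi^*(U)\leq\frac{p^2}{2\mu}.
\]
Define $R\geq0$ by $\frac\mu2R^2=S+\Psi(v)-Uv+\Psi^*(U)$. On $(t',t'']$ we have $N>0$, hence $R>0$. With $\beta=\min\{\gamma,\mu\delta\}$, the last display and (\ref{balance}) show that
\begin{equation}\label{R}
|v-\rho|\leq R,\qquad\mathcal D\geq\beta\mu R^2,\qquad\mu R\dot R=-\mathcal D+\varepsilon v(v-\rho).
\end{equation}
Consequently
\[
\dot R\leq-\beta R+\frac\varepsilon\mu(\rho+R),\qquad
\dot\rho\geq-\frac\varepsilon\mu v\geq-\frac\varepsilon\mu(\rho+R).
\]
For $\varepsilon\leq\beta\mu/4$ we obtain
\[
\frac d{dt}(\rho-R)\geq-\frac{2\varepsilon}\mu(\rho-R)+\Big(\beta-\frac{4\varepsilon}\mu\Big)R\geq-\frac{2\varepsilon}\mu(\rho-R).
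\]
So $e^{2\varepsilon t/\mu}(\rho-R)$ is non-decreasing. At $t''$ it is at most $0$, because $v(t'')=0$ and $|v-\rho|\leq R$. Hence $\rho\leq R$ on the whole interval, and there
\begin{equation}\label{pos}
v\leq2R,\qquad v^2\leq C\mathcal D,\qquad\dot R\leq-\beta R/2 .
\end{equation}

3) If $v$ has no zero, (\ref{mean}) finishes the proof. Otherwise let $t_0$ be its first zero, and let $t_{i+1}$ be its first zero in $[t_i+1,\infty)$, as long as there is one. With $I_i=[t_i,t_{i+1}]$ and $v_\pm=\max\{\pm v,0\}$ put
\[
s_i=S(t_i)^{1/2},\qquad\Delta_i=\Big(\int_{I_i}\mathcal D\Big)^{1/2},\qquad n_i=\int_{I_i}v_- .
\]
We claim that
\begin{equation}\label{blocks}
s_i\leq C\Delta_i,\qquad\int_{I_i}v_+\leq C\Delta_i,\qquad\int_{I_i}v^2\leq C(\Delta_i^2+n_i^2).
\end{equation}
The first bound holds because $e^{2\gamma t}N$ is non-decreasing, $|I_i|\geq1$ and $\mathcal D\geq2\gamma S$.

By (\ref{pos}), $v_+^2\leq C\mathcal D$ on $I_i$. This bounds the integral of $v_+$ over $I_i\cap[t_i,t_i+2]$. If $I_i$ is longer, note that $v$ has one sign on $(t_i+1,t_{i+1})$. If that sign is positive, (\ref{R}) and (\ref{pos}) give
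\[
\int_{t_i+2}^{t_{i+1}}v\leq\frac4\beta R(t_i+2)\leq\frac4\beta\|R\|_{L_2(t_i+1,t_i+2)}\leq C\Delta_i .
\]
This proves the second bound.

Averaging over a unit subinterval shows that $v_-\leq n_i+\|\dot v\|_{L_2(I_i)}$ on $I_i$. So $\int_{I_i}v_-^2\leq n_i(n_i+C\Delta_i)$. Together with $v_+^2\leq C\mathcal D$ this is the third bound.

4) The term $\Psi(v)-Uv$ vanishes at every $t_i$, whatever $F$ is on the negative axis. Integrating (\ref{balance}) over $I_i$ therefore gives
\[
s_{i+1}^2+\Delta_i^2=s_i^2+\varepsilon\int_{I_i}v^2\leq s_i^2+C\varepsilon(\Delta_i^2+n_i^2).
\]
Take $\varepsilon_0$ so small that $C\varepsilon\leq\frac12$ here, and use $s_i\leq C\Delta_i$. With a constant $\vartheta\in(0,1)$ we get $s_{i+1}^2+\frac14\Delta_i^2\leq\vartheta^2s_i^2+C\varepsilon n_i^2$, hence
\[
\max\{s_{i+1},\Delta_i/2\}\leq\vartheta s_i+C\sqrt\varepsilon\,n_i .
\]
We sum these inequalities, first for the $s_i$ and then for the $\Delta_i$. By (\ref{blocks}),
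\[
\int_{t_0}^{t_l}v_+\leq C\sum_{i<l}\Delta_i\leq Cs_0+C\sqrt\varepsilon\int_{t_0}^{t_l}v_- .
\]
Reduce $\varepsilon_0$ once more, so that $C\sqrt\varepsilon\leq\frac12$. Then (\ref{mean}) and $s_0\leq CB$ give $\int_{t_0}^{t_l}|v|\leq CB/\varepsilon$ for every $l$.

On $[0,t_0]$ the sign of $v$ is constant, so (\ref{mean}) applies directly. If the sequence ends at $t_l$, the same holds on $[t_l+1,\infty)$, and $[t_l,t_l+1]$ contributes at most $B$.
\end{proof}

\begin{theorem}\label{main}
Let $q<q^*$. There is a strictly proper finite-dimensional linear controller, depending only on $\alpha,\lambda,h,q$, with the following property. For every $F\in\mathscr F(q)$ the loop has an equilibrium $X_F$ with $v=0$, and there are $C_F,c_F>0$ such that all solutions satisfy
\[
\|X(t)-X_F\|\leq C_F\,e^{-c_Ft}\,\|X(0)-X_F\|,\qquad t\geq0 .
\]
\end{theorem}
\begin{proof}
1) Take the controller of Lemma \ref{normal} with $0<\epsilon\leq\min\{\epsilon_1,\varepsilon_0/2\}$. From now on constants may depend on $F$ and on the controller. Let $F(v)-kv$ be bounded. By (\ref{onesided}), $k\leq q$ and $F'(0)\leq q$, so both slopes are stabilized.

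Put $X_F=-\mathscr A_k^{-1}\mathscr BF(0)$. Its bit speed is $T_k(0)F(0)=0$, so it is an equilibrium. After subtracting it we may assume $F(0)=0$ and $X_F=0$. Then $|w|\leq C|v|$ for $w\in F(v)$.

2) As $w-kv$ is bounded, (\ref{loop}) gives $\|X\|_\infty\leq C(1+\|X(0)\|)$. By (\ref{trace}) and Lemma \ref{normal} the number $B$ obeys a bound of the same form. By Lemma \ref{L1} so does $\|v\|_1$, hence $\|v\|_2$, hence $\|w-kv\|_2$. Using (\ref{loop}) again,
\begin{equation}\label{affine}
\|X\|_\infty+\|X\|_2\leq C(1+\|X(0)\|).
\end{equation}

3) The slope $F'(0)$ is stabilized, $\mathscr B$ and $\mathscr C$ are bounded, and $w-F'(0)v=o(v)$. By Gronwall's inequality the origin is locally exponentially stable. Combining this with (\ref{affine}), we have $\|X\|_\infty+\|X\|_2\leq C\|X(0)\|$ for all solutions. Time shifts of solutions are solutions, so
\[
t\,\|X(t)\|^2\leq C^2\int_0^t\|X(\tau)\|^2\,d\tau\leq C^4\|X(0)\|^2 .
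\]
Thus $\|X\|$ is at least halved over every interval of length $4C^4$.
\end{proof}

\begin{remark}
The controller uses neither the steady friction torque nor the break-away torque. For the Stribeck law of \cite{AN} the local slope decreases as the set speed increases, so the same controller serves all higher speeds. The bit may stick during a transient, but for each solution it does so only up to a finite time.
\end{remark}

\section{Limits for the undamped string}\label{limits}
Theorem \ref{iff} does not exclude that Theorem \ref{main} holds for some $q\geq q^*$ with other controllers. For $\lambda=0$, where $q^*=1+2\alpha/h$, there is little room for this. We write $a=(q-1)/\alpha$.

\begin{theorem}\label{limit}
Let $\lambda=0$ and $q>1$.
\begin{itemize}
\item[(i)] If a linear controller stabilizes all slopes $k\leq q$, then $q<1+2.1\,\alpha/h$.
\item[(ii)] If it stabilizes all slopes $k\in[1,q]$, then $q<1+3\alpha/h$.
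\end{itemize}
\end{theorem}

Part (i) applies to every linear controller with the property in Theorem \ref{main}, since $\mathscr F(q)$ contains these linear laws. Part (ii) applies even if the Stribeck law is known exactly, and one asks only for a stable linearization at all speeds from the set-point upward.

\begin{proof}
1) By Lemma \ref{delay} the impulse responses of $T_k$ and $1/(\alpha s+1-k)$ agree on $[0,h]$. By (\ref{trace}) their derivatives lie in an exponentially weighted $L_2$-space. So, uniformly for $\re s$ large,
\[
(\alpha s+1-k)\,T_k(s)=1+O(e^{-hs}).
\]
If $k$ and $q$ are both stabilized, the identity $(1+(q-k)T_q)(1-(q-k)T_k)=1$ shows that $1+(q-k)T_q$ has no zero in $\mathbb C_+$.

2) In case (i), $T_q$ therefore omits $(-\infty,0)$ on $\mathbb C_+$, and by the open mapping theorem it omits $0$. So $\sqrt{\alpha T_q}\in H_\infty$ has positive real part. By 1) it equals $(s-a)^{-1/2}+O(e^{-hs})$, and acts on $[0,h]$ as convolution with $e^{at}/\sqrt{\pi t}$. Plancherel's theorem gives
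\[
\int_0^h\!\!\int_0^h\frac{e^{a|t-\tau|}}{|t-\tau|^{1/2}}\,f(t)f(\tau)\,dt\,d\tau\geq0\qquad\text{for real } f\in L_2(0,h).
\]
For $f(t)=t-h/2$ this reads $\int_0^1e^{ahr}r^{-1/2}(1-3r+2r^3)\,dr\geq0$, that is,
\[
\sum_{n\geq1}\frac{(ah)^n}{n!}\,\frac{2n-1}{(2n+1)(2n+3)(2n+7)}\leq\frac1{21}.
\]
At $ah=2.1$ the first seven terms add up to more than $0.04767$, whereas $1/21<0.04762$.

3) In case (ii), $1+(q-1)T_q$ omits $(-\infty,0]$, and so does its reciprocal $1-(q-1)T_1$. The square root of the latter is bounded, has positive real part, and equals $(1-a/s)^{1/2}+O(e^{-hs})$. Testing with $f=1$ on $[0,h]$ gives
\[
1-\frac{ah}4-\frac{(ah)^2}{48}-\frac{(ah)^3}{384}-\cdots\geq0,
\]
where all omitted terms are negative. This fails for $ah\geq3$.
\end{proof}

It matters that the friction law does not change with time. For time-varying slopes the constant $2$ drops to $\log2$, and this limit holds for all causal controllers, in the spirit of \cite{XG}.

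\begin{proposition}
Let $\lambda=0$ and $w=k(t)v$, with $k$ measurable, locally bounded and $k\leq q$. If $ah<\log2$, one sampled-data controller makes $v$ decay exponentially for all such $k$. If $ah>\log2$, then for every causal deterministic controller giving unique solutions with $u\in L_{2,\rm loc}$, there are such a $k$ and an initial state for which $v$ is unbounded.
\end{proposition}
\begin{proof}
For $t\geq2$, and for all $t\geq0$ if the string starts at rest and $u=0$ on $t<0$,
\[
\alpha\dot v=(k-1)v+u(t-1),\qquad y_2(t)=v(t-1)+\tfrac12\big(u(t)-u(t-2)\big).
\]

1) Let $ah<\log2$. We may assume $a>0$. Put $\tau=h+\eta$ with $\eta>0$. For $n\geq2$ the value $v(n\tau)$ is known at time $n\tau+h-1$. Choose $u(t-1)=-\alpha e^{a\tau}v(n\tau)/(2\eta)$ on $[n\tau+h,(n+1)\tau]$, and zero otherwise. Let $\Phi$ be the transition function of $\alpha\dot v=(k-1)v$, with time counted from $n\tau$. Then
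\[
v((n+1)\tau)=\frac{v(n\tau)}\eta\int_h^\tau\Phi(\tau,r)\big(\Phi(r,0)-\tfrac12e^{a\tau}\big)\,dr .
\]
Since $0<\Phi(t,r)\leq e^{a(t-r)}$, each period multiplies $|v|$ by at most $\frac12e^{a(h+2\eta)}$. This is below $1$ for small $\eta$. Between samples, $|v|\leq C|v(n\tau)|$.

2) Let $ah>\log2$, and start with $v(0)=1$ and the string at rest. The force $u(\cdot-1)$ on $[t,t+h]$ does not depend on $k$ on that interval. Compare $k=q$ with the choice which equals $-\eta^{-2}$ on $[t,t+\eta]$ and $q$ afterwards. As $\eta\to0$, the difference between the two values of $v(t+h)$ tends to $e^{ah}v(t)$. Fix $c\in(1,e^{ah}/2)$. For small $\eta$ one of the two choices gives $|v(t+h)|\geq c|v(t)|$, and we iterate.
\end{proof}

\section{The five scenarios}\label{scenarios}
The table lists the parameters of \cite{AN} and the enclosures of $q^*$ given by (\ref{cot}). A dash means that Proposition \ref{formula} does not decide the case.

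\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
&gray&blue&magenta&red&green\\ \hline
$\alpha$&0.7994&0.1828&0.3197&0.1828&0.7994\\
$\lambda$&0.1957&0.5477&0.9786&0.03423&0.0391\\
$q$&0.0019&0.9796&1.0885&1.2559&1.0885\\ \hline
$q^*$, $h=1$&$[2.65,2.67]$&$[1.50,1.55]$&$[1.83,1.96]$&$[1.37,1.38]$&$[2.61,2.62]$\\
$q^*$, $h=2$&$[1.90,1.93]$&--&--&$[1.20,1.21]$&$[1.82,1.83]$\\ \hline
\end{tabular}
\end{center}

\begin{corollary}
Each of the five scenarios, with its discontinuous friction law, is globally exponentially stabilized by a finite-dimensional linear controller using $y_1$. In the gray and green scenarios this is also possible using $y_2$ alone.
\end{corollary}

In the red scenario with $y_2$ alone we have $q>q^*$. By Theorem \ref{iff}, every linear controller stabilizing the slope $q$ then produces a self-excited oscillation for some friction law.

Theorem \ref{iff} also limits the depth. The blue string has $\alpha=374.7/L$ and $\lambda=2.672\cdot10^{-4}L$, with $L$ in meters. By Proposition \ref{formula} and Remark \ref{depth}, $q^*>1$ for $hL\leq3700$, and $q^*=-\infty$ for $hL\geq4300$.

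Finally, the failure of the sector approach in the blue scenario is not caused by the controller order or the optimizer. With the data of \cite{AN}, the chords of $F$ from the origin to the two ends of its jump have slopes about $1.683$ and $-12.52$. So every sector $[c-r,c+r]$ containing $F$ contains $[-12.5,1.68]$, which has center $-5.41$ and radius $7.09$. Suppose a linear controller satisfies the circle condition $\|T_c\|_\infty<1/r$. Lemma \ref{delay} then gives $\|\mathcal Zv-cv\|\geq r\|v\|$ in $L_2(0,1)$, hence $\|\mathcal Zv+5.41v\|\geq7.09\|v\|$. But for $v=\sin\pi t$,
\[
\|\mathcal Zv+5.41v\|\leq\big(\sqrt{\alpha^2\pi^2+6.41^2}+\lambda\big)\|v\|<6.99\,\|v\| .
\]

\section*{Conclusion}
The critical slope decides exactly when a linear controller can stabilize a given anti-damping and exclude self-excited oscillations for all friction laws. Below it, one finite-dimensional controller gives global exponential stability for the whole class $\mathscr F(q)$, whatever the size of the sector.

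For the set-point problem we have not found the exact threshold. It lies between $1+2\alpha/h$ and $1+2.1\alpha/h$ when $\lambda=0$, and for $\lambda>0$ we have proved only the lower bound $q^*$. We also give no bound on the order of $K_0$, and the decay constants in Theorem \ref{main} depend on the law. In a fixed-order design such as that of \cite{AN}, the inequality $\re M(j\omega)>0$ is a natural replacement for the sector constraint.

\end{document}
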